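# Approximation Thresholds for Non-rigid Point Set Registration with the Partial Wasserstein Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-rigid registration with outliers can be posed as minimizing a partial Wasserstein-1 (PW) discrepancy plus a coherence energy. We determine how well this objective can be optimized globally. Suppose that some deformation transports mass $m$ at a given total cost. What fraction of that mass can an algorithm transport at $1+\varepsilon$ times the cost? Let $N$ bound the integer coordinates of the points, and allow quasi-polynomial time. For the Gaussian coherence energy, the answer is $1-1/e$. For the thin-plate energy, it is $1/\log N$ up to powers of $\log\log N$. The algorithms are unconditional, and the matching lower bounds hold under the exponential time hypothesis. Both barriers come from deformations that bring distant source points together. Under a bi-Lipschitz bound the fraction rises to $1-\varepsilon$, and for the thin-plate energy on surfaces in $\mathbb R^3$ it is attained in polynomial time.

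## 1 Introduction

Non-rigid registration seeks a deformation that carries a source point set onto a reference set. Wang et al. (2022) treat it as partial distribution matching. They minimize the cost of transporting a prescribed mass, plus an energy that keeps the deformation smooth. Three features make the global minimum hard to find: 1) the inliers are unknown; 2) the deformation has three parameters per point; 3) a reference point accepts only unit mass, so distant parts of the source compete for it.

Their method, PWAN, optimizes this objective by gradient steps. This leaves open whether any efficient method can be guaranteed to find a good registration when one exists. We answer the question by identifying the fraction of the mass that can be matched at essentially optimal cost.

| Coherence energy | Arbitrary deformations | Bounded distortion |
|---|---|---|
| Gaussian | $1-1/e$ | $1-\varepsilon$ |
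| Thin-plate | $(\log N)^{-1+o(1)}$ | $1-\varepsilon$ |

Our contributions are the following.

- For the objective of PWAN with its Gaussian kernel, we prove that the threshold is exactly $1-1/e$.
- For the thin-plate kernel, we prove that every constant fraction is NP-hard, and we locate the threshold up to powers of $\log\log N$.
- For bounded distortion, we give an approximation scheme for both kernels. With the thin-plate kernel it runs in polynomial time when the source is sampled from a surface, whatever the reference set and the number of outliers.

## 2 Related Work

Most non-rigid methods are local. This includes robust point matching with thin-plate splines (Chui & Rangarajan, 2003), coherent point drift (Myronenko et al., 2006), and the partial transport methods of Wang et al. (2022; 2024) and Bai et al. (2023). The survey of Zhuravlev et al. (2026) notes that alternating schemes remain sensitive to initialization.

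Global methods use branch and bound (Lian & Zhang, 2012; Lian et al., 2026), whose worst-case bounds are exponential in the number of deformation parameters. Approximation algorithms with outliers are known for translations (Agarwal et al., 2018). Elastic matching of images is NP-complete (Keysers & Unger, 2003). Low-distortion bijections were studied by Kenyon et al. (2004), and the least distortion is hard to approximate in $\mathbb R^3$ (Papadimitriou & Safra, 2005). Allair & Vigneron (2020) approximate it in time exponential in the size of the pattern. We know of no earlier approximation threshold for the non-rigid PW objective.

Our algorithms build on random dissections (Arora, 1998), configuration linear programs (Fleischer et al., 2006) and recursive greedy search (Chekuri & Pál, 2005). The lower bounds build on Feige (1998) and Halperin & Krauthgamer (2003).

## 3 Preliminaries on the PW Discrepancy and Coherence Energies

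Let $X,Y\subseteq\{1,\dots,N\}^3$ be the reference and source sets. For $T:Y\to\mathbb R^3$, put $\alpha=\sum_{x\in X}\delta_x$ and $\beta_T=\sum_{y\in Y}\delta_{T(y)}$. The mass-type PW discrepancy is
$$\mathcal L_{M,m}(\alpha,\beta_T)=\min_p\sum_{y,x}p(y,x)\,|T(y)-x|,$$
where $p\ge0$ has row and column sums at most $1$ and total mass at least $m$. For integer $m$, a matching attains the minimum.

The coherence energy is
$$\mathcal C(T)=\lambda\min_{A\text{ affine}}\operatorname{Tr}\big(V^\top(\sigma I+G)^{-1}V\big),$$
where $V$ has rows $T(y)-A(y)$. We consider the *Gaussian* kernel $G(y,y')=e^{-|y-y'|^2/\rho}$ and the *thin-plate* kernel $G(y,y')=(|y|+|y'|-|y-y'|)/8\pi$. The parameters $\lambda,\sigma,\rho\in[1/N,N]$ are rationals with $O(\log N)$ bits.

Let $E(v)$ be the squared norm in the reproducing kernel space of $G$, summed over the coordinates of $v$. A standard identity gives
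$$\mathcal C(T)=\lambda\min\Big\{E(v)+\sigma^{-1}\sum_y|w_y|^2:\ T=A+v+w\text{ on }Y\Big\}.\tag{1}$$
For the thin-plate kernel, $E(v)=\int_{\mathbb R^3}|D^2v|^2$. Every function for which this integral is finite lies in the kernel space after subtracting an affine map (Duchon, 1977).

For $v$ in the kernel space, the reproducing property yields
$$|v(y)-v(y')|^2\le 2E(v)\,|y-y'|^2/\rho\qquad\text{(Gaussian)},\tag{2}$$
$$\sum_j\frac{|v(y_j)-v(y_j')|^2}{|y_j-y_j'|}\le E(v)\qquad\text{(thin-plate)}.\tag{3}$$
In (3), the segments $[y_j,y_j']$ lie on one line and do not overlap. The inequality holds because their increments are orthogonal functionals of squared norms $|y_j-y_j'|/4\pi$.

## 4 The Approximation Thresholds

### 4.1 Problem Formulation

A *solution* consists of a map $T$, a set $S\subseteq Y$ and an injection $\pi:S\to X$. Its *size* is $|S|$, and its *cost* is
$$\sum_{y\in S}|T(y)-\pi(y)|+\mathcal C(T).$$
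For an integer $1\le m\le\min(|X|,|Y|)$, the infimum of the cost at size $m$ is
$$\mathrm{OPT}=\inf_T\ \mathcal L_{M,m}(\alpha,\beta_T)+\mathcal C(T),$$
which is the objective of mass-type PWAN.

An algorithm *keeps a fraction $\kappa$ with factor $\Gamma$* if, with probability at least $1/2$, it returns a solution of size at least $\kappa m$ and cost at most $\Gamma\cdot\mathrm{OPT}+1/N$. The additive term can be made any inverse polynomial by enlarging $N$.

Quasi-polynomial time means $\exp((\log N)^{O(1)})$. We use the randomized exponential time hypothesis (ETH): satisfiability of 3-CNF formulas of size $n$ has no bounded-error algorithm with running time $2^{o(n)}$. Throughout, $\varepsilon\in(0,1)$ and $\Gamma\ge1$ are arbitrary constants.

### 4.2 Registration with Arbitrary Deformations

**Theorem 1.** *For the Gaussian kernel:*

*(a) A quasi-polynomial algorithm keeps a fraction $1-1/e-\varepsilon$ with factor $1+\varepsilon$.*

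*(b) Keeping a fraction $1-1/e+\varepsilon$ with factor $\Gamma$ is NP-hard. Under ETH it is therefore impossible in quasi-polynomial time.*

**Theorem 2.** *For the thin-plate kernel:*

*(a) An algorithm with running time $\exp(O(\log^3N))$ keeps a fraction $\Omega(1/\log N)$ with factor $1+\varepsilon$.*

*(b) Keeping any positive constant fraction with factor $\Gamma$ is NP-hard. Under ETH, no quasi-polynomial algorithm keeps a fraction $(\log\log N)^4/\log N$ with factor $\Gamma$.*

Both lower bounds hold when $X$ and $Y$ lie in a plane.

### 4.3 Registration with Bounded Distortion

A solution has *distortion at most $L$* if
$$L^{-1}|y-y'|\le|T(y)-T(y')|\le L|y-y'|\qquad(y,y'\in S).$$
Let $\mathrm{OPT}_L$ be the infimum of the cost over such solutions of size $m$.

We say that $Y$ has *dimension $d$* with constant $\Lambda$ if, for all $0<\ell\le s$, its points in any cube of side $s$ can be covered by $\Lambda(s/\ell)^d$ cubes of side $\ell$. Every set has dimension $3$. Any set of integer points within bounded distance of boundedly many uniformly Lipschitz graphs has dimension $2$.

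**Theorem 3.** *Fix $L\ge1$ and $\Lambda$. For either kernel, a quasi-polynomial algorithm returns, with probability at least $1/2$, a solution with*
$$\text{size}\ge(1-\varepsilon)m,\qquad\text{distortion}\le(1+\varepsilon)L,\qquad\text{cost}\le(1+\varepsilon)\,\mathrm{OPT}_L+1/N.$$
*If the kernel is thin-plate and $Y$ has dimension $2$ with constant $\Lambda$, the running time is polynomial in $N$.*

The distance-type objective of PWAN is the cost minus $h$ times the size. Consider any solution of size $m$ and distortion at most $L$ for which this value is nonpositive. Running Theorem 3 for every size comes within $2\varepsilon hm+1/N$ of that value.

### 4.4 The Algorithms and Analysis

The two thresholds differ because the Gaussian kernel has one length scale and the thin-plate kernel has all of them.

With one scale, the source splits into blocks that deform independently and interact only by competing for reference points. This is a coverage problem, which gives $1-1/e$.

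With all scales, the choices form a tree of depth about $\log N$. Greedy search loses a factor equal to the depth. In our hard instances, the number of branches that can still reach a random reference point behaves like a critical branching process. It survives $H$ levels with probability about $1/H$.

Bounded distortion makes the competition local, so dynamic programming applies. Polynomial time comes from a spline code with a bounded number of bits per coefficient and nearly optimal energy. On a surface, only $O(\log N)$ of these coefficients need to cross any cut.

The proofs are in the appendix.

## 5 Conclusion

We have determined the approximability of non-rigid PW registration for the two standard coherence energies, and shown that a distortion bound removes both barriers.

Several questions remain. First, the running times have large exponents and are not practical. Second, we do not know whether Theorems 1(a) and 2(a) hold in polynomial time. Third, the lower bounds concern worst-case inputs and a singular affine part, and the Gaussian one uses a bandwidth much smaller than the source. They do not predict the behavior of PWAN on typical scans.

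## References

- Agarwal, Kaplan, Kipper, Mulzer, Rote, Sharir, Xiao. Approximate minimum-weight matching with outliers under translation. arXiv:1810.10466, 2018.
- Allair, Vigneron. Pattern matching in doubling spaces. arXiv:2012.10919, 2020.
- Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *JACM*, 1998.
- Bai, Tran, Damelin, Kolouri. Partial transport for point-cloud registration. arXiv:2309.15787, 2023.
- Brydges, Guadagni, Mitter. Finite range decomposition of Gaussian processes. *J. Stat. Phys.*, 2004.
- Callahan, Kosaraju. A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields. *JACM*, 1995.
- Chekuri, Pál. A recursive greedy algorithm for walks in directed graphs. *FOCS*, 2005.
- Chui, Rangarajan. A new point matching algorithm for non-rigid registration. *CVIU*, 2003.
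- Duchon. Splines minimizing rotation-invariant semi-norms in Sobolev spaces. *Lecture Notes in Math.* 571, 1977.
- Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.
- Fleischer, Goemans, Mirrokni, Sviridenko. Tight approximation algorithms for maximum general assignment problems. *SODA*, 2006.
- Halperin, Krauthgamer. Polylogarithmic inapproximability. *STOC*, 2003.
- Kenyon, Rabani, Sinclair. Low distortion maps between point sets. *STOC*, 2004.
- Keysers, Unger. Elastic image matching is NP-complete. *Pattern Recognit. Lett.*, 2003.
- Kolmogorov, Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 1959.
- Kulik, Shachnai, Tamir. Maximizing submodular set functions subject to multiple linear constraints. *SODA*, 2009.
- Lian, Zhang. Robust point matching revisited: a concave optimization approach. *ECCV*, 2012.
- Lian, Ma, Pan, Cui, Zuo. DC-Reg. arXiv:2603.25442, 2026.
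- Myronenko, Song, Carreira-Perpiñán. Non-rigid point set registration: coherent point drift. *NIPS*, 2006.
- Papadimitriou, Safra. The complexity of low-distortion embeddings between point sets. *SODA*, 2005.
- Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- Tao. Global regularity of wave maps I. *IMRN*, 2001.
- Wang, Xue, Lei, Xia. Partial Wasserstein adversarial network for non-rigid point set registration. *ICLR*, 2022.
- Wang, Xue, Lei, Jörnsten, Xia. Partial distribution matching via partial Wasserstein adversarial networks. arXiv:2409.10499, 2024.
- Zhuravlev et al. Non-rigid 3D shape correspondences: from foundations to open challenges and opportunities. arXiv:2604.01274, 2026.

# Appendix

Sec. A discretizes the deformation, and Sec. B decomposes the discrete problem. Sec. C gives the three algorithms. Sec. D proves the lower bounds and can be read independently.

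## A Discretizing the Deformation

### A.1 Notations

We may assume that $N$ is large. Let $\eta>0$ be small in terms of $\varepsilon$ and $L$. Constants in $O(\eta)$ depend at most on $L$.

Fix a *competitor* $(T,S,\pi)$ of size $m$ whose cost $F_0$ is within $1/(4N)$ of the relevant optimum. Comparison with the identity gives $F_0\le3N^4$. To *guess* a quantity means to try all its possible values and keep the cheapest output of the required size. We guess a number $F$ with
$$F_0+\tfrac1{4N}\le F\le(1+\eta)\big(F_0+\tfrac1{4N}\big).$$
It then suffices to reach cost $(1+O(\eta))F$.

Let $J$ be an even integer near $C_0\log N$. A quantity is *negligible* if it is at most $N^{O(1)}2^{-\Omega(J)}$, with exponents independent of $C_0$. We choose $C_0$ so that the negligible errors below are at most $\tau=N^{-10}$.

A dyadic cube $Q$ of level $k$ has side $\ell(Q)=\ell_k=2^{J/2-k}$ and lower corner $z_Q$. For a large integer $R$, put
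$$Q^+=z_Q+[-R\ell(Q),R\ell(Q)]^3,\qquad\mathcal Q=\{Q\text{ of level }0,\dots,J:\ Q^+\cap Y\ne\emptyset\}.$$
The set $Q^+$ grows when $Q$ is replaced by its parent. Hence $\mathcal Q$ is a forest with $O(R^3)$ roots.

We use displacements $v_c=\sum_Qc_QB_Q$, where $c_Q\in\mathbb R^3$ and $B_Q$ is supported in $Q^+$.

### A.2 The Gaussian Energy

**Lemma 1.** *Take $R=2J$, and let $\ell$ be the power of two in $(\frac12\sqrt{\rho/J},\sqrt{\rho/J}]$. There are computable functions $B_Q$, for $Q\in\mathcal Q$ of side $\ell$, such that the matrix $\widetilde G(y,y')=\sum_QB_Q(y)B_Q(y')$ on $Y$ differs negligibly from $G$ in operator norm.*

*Proof.* For $z\in\ell\mathbb Z^3$, let $f_z(y)=\ell^{3/2}(4/\pi\rho)^{3/4}e^{-2|y-z|^2/\rho}$. We have
$$2|y-z|^2+2|y'-z|^2=|y-y'|^2+4\big|z-\tfrac{y+y'}2\big|^2.$$
Poisson summation therefore gives $\sum_zf_z(y)f_z(y')=G(y,y')(1+O(e^{-2J}))$. Let $B_Q$ be $f_{z_Q}$, restricted to $Q^+$ and rounded to $J$ bits. Since $R\ell>\sqrt{\rho J}$, each entry changes negligibly. The matrix has at most $N^3$ rows, which proves the claim. ∎

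Since $\sigma\ge1/N$, replacing $G$ by $\widetilde G$ changes $\mathcal C$ by a factor $1\pm\eta$. We make this replacement. Then (1) holds with $v=v_c$ and energy $E(c)=\sum|c_Q|^2$.

The competitor's coefficients are bounded by $N^{O(1)}$. Round them toward zero to multiples of $2^{-J}$, and call $c_Q$ the *label* of $Q$. There are $2^{O(J)}$ possible labels.

### A.3 The Thin-plate Energy

Here $B_Q(y)=B((y-z_Q)/\ell(Q))$, where $B$ is the tensor-product cubic B-spline on $[-2,2]^3$. Put $E(c)=E(v_c)$ and $\|c\|^2=\sum_Q|c_Q|^2/\ell(Q)$. For arrays on any dyadic cubes,
$$E(c)\le C\|c\|^2.\tag{4}$$
Indeed, the level-$k$ part $u_k$ of $v_c$, with coefficients $c_k$, satisfies $\|Du_k\|_2\le C\ell_k\|c_k\|$ and $\|D^3u_k\|_2\le C\ell_k^{-1}\|c_k\|$. By Plancherel's theorem, $|\langle D^2u_j,D^2u_k\rangle|\le C2^{-|j-k|}\|c_j\|\|c_k\|$. Summing gives (4).

**Lemma 2.** *There are $R_0$ and $b$, depending only on $\eta$, with the following property. Let $R\ge R_0$ be a constant, and let $E(v)\le\bar E$ with $N^{-3}\le\bar E\le N^6$. Then some array $c$ on $\mathcal Q$ satisfies:*

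1. *On $Y$, the function $v-v_c$ is affine up to a negligible error.*
2. *$E(c)\le(1+O(\eta))\bar E$ and $\|c\|^2\le C\bar E$, with $C$ absolute.*
3. *$c_Q=2^{e_Q}n_Q$, where $e_Q\in\mathbb Z$, $n_Q\in\mathbb Z^3$ and $|n_Q|\le b$. The exponents of a cube and its parent differ by at most $b$, and those of the roots are $O(J)$.*

*Proof.* We may assume that $v$ has least energy among functions with its values on $Y$. Then $\Delta^2v=0$ off $Y$. Let $t=\lceil\log_2(1/\eta)\rceil$.

*Step 1: localization.* Choose a smooth radial probability density $\chi$, supported in the ball of radius $1/2$, with $\hat\chi\ge0$. Put $\varphi=2\chi-\chi*\chi$, so that $1-\hat\varphi=(1-\hat\chi)^2\in[0,1]$. Let $\chi_k$ and $\varphi_k$ be the rescalings to length $\ell_k$ that preserve the integral.

Since $\Delta v$ is harmonic off $Y$, the mean value property shows that $v-\chi_k*v$ is harmonic at distance more than $\ell_k/2$ from $Y$. A second application gives $v=\varphi_k*v$ at distance more than $\ell_k$. Hence
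$$v_k=(\varphi_k-\varphi_{k-1})*v,\qquad1\le k\le J-t,$$
is supported within $2\ell_k$ of $Y$.

The sum $\bar v=\sum_kv_k=\varphi_{J-t}*v-\varphi_0*v$ has energy at most $\bar E$, because its Fourier multiplier has modulus at most $1$. By (3) and Cauchy–Schwarz, respectively,
$$|v-\varphi_{J-t}*v|\le C(\ell_{J-t}\bar E)^{1/2},\qquad|D^2(\varphi_0*v)|\le C(\bar E/\ell_0^3)^{1/2}.$$
So $v-\bar v$ is affine on $Y$ up to a negligible error.

The function $\hat\varphi(\xi)-\hat\varphi(2\xi)$ decays rapidly and is $O(|\xi|^4)$ at zero. Plancherel's theorem gives
$$\sum_kg_k^2\le C\bar E,\qquad g_k^2:=\ell_k^{-4}\|v_k\|_2^2+\ell_k^2\|D^3v_k\|_2^2.$$

*Step 2: spline expansion.* Let $I_jf$ be the level-$j$ spline whose coefficients come from the grid values of $f$ by applying the stencil $(-1,8,-1)/6$ in each coordinate. This standard quasi-interpolant reproduces quadratic polynomials. Write
$$v_k=I_kv_k+\sum_{j>k}(I_j-I_{j-1})v_k,$$
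and let $c^{k,j}$ be the level-$j$ coefficients of the term with index $j\ge k$.

Sobolev embedding on each cube gives $\|c^{k,k}\|\le Cg_k$. For $j>k$, each coefficient is a bounded combination of nearby values of $v_k$ that vanishes on quadratics. The Bramble–Hilbert lemma gives
$$\|c^{k,j}\|\le C\ell_j\|D^3v_k\|_2\le C2^{k-j}g_k.$$
By Young's inequality, $\sum_{k,j}c^{k,j}$ has norm at most $C\bar E^{1/2}$. The part with $j>k+t$ has norm at most $C\eta\bar E^{1/2}$.

If $R\ge C2^t$, every term with $j\le k+t$ is supported on $\mathcal Q$. Restricting the total array to $\mathcal Q$ therefore removes norm at most $C\eta\bar E^{1/2}$. Call the restriction $c^0$. The removed splines of level at most $J$ vanish on $Y$. The finer ones contribute at most $C\sum_{j>J}(\ell_j\bar E)^{1/2}$, which is negligible. By (4), $c^0$ satisfies 1 and 2.

*Step 3: rounding.* Join $P,Q\in\mathcal Q$ if $Q$ is one level finer than $P$ and $|z_P-z_Q|_\infty\le\ell(P)$. This graph contains the parent–child pairs and has degree at most $152$. The refinement equation $B_P=\sum_Q\omega_{PQ}B_Q$ involves only pairs in this relative position, with $0\le\omega_{PQ}\le1$.

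Put $\gamma_Q=|c_Q^0|/\ell(Q)^{1/2}$, except at the roots. There $c^0$ vanishes, and we take equal values whose squares sum to $\bar E$. Using the graph distance, define
$$\delta_Q=\max_P16^{-\operatorname{dist}(P,Q)}\gamma_P.$$
Adjacent values differ by a factor at most $16$. Since $152<16^2$, we have $\sum\delta_Q^2\le C\bar E$. Let $2^{e_Q}$ be the largest power of two not exceeding $\eta\delta_Q\ell(Q)^{1/2}$.

Proceed from coarse levels to fine ones. At $Q$, let $s_Q=\sum_P\omega_{PQ}r_P$ be the carry from the preceding level. Round $c_Q^0+s_Q$ to the nearest $c_Q\in2^{e_Q}\mathbb Z^3$, and call the remainder $r_Q$. Both $|r_Q|$ and $|s_Q|$ are at most $C2^{e_Q}$. This gives 3, and also $\|c-c^0\|\le C\eta\bar E^{1/2}$, which gives 2.

At $y\in Y$, every spline of level at most $J$ that is nonzero there is indexed by $\mathcal Q$. So the sum
$$v_{c^0}(y)-v_c(y)=\sum_Q(r_Q-s_Q)B_Q(y)$$
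telescopes to the remainders of level $J$. These are negligible, which gives 1. ∎

**Remark.** Step 1 is a finite-range decomposition in the spirit of Brydges et al. (2004). Step 3 combines the incremental coding of Kolmogorov & Tikhomirov (1959) with a slowly varying envelope as in Tao (2001).

We apply Lemma 2 to the competitor with $\bar E=E(v)+N^{-3}$, and guess the root exponents. The *label* of $Q$ consists of $n_Q$ and the change of exponent from its parent. There are $O(1)$ possible labels, and $c_Q$ is determined by the labels of $Q$ and its ancestors.

### A.4 The Remaining Parameters

For either kernel, round each $w_y$ in (1) toward zero to $2^{-J}\mathbb Z^3$. This leaves $2^{O(J)}$ possible values.

The affine part matters only on $S$, where it is bounded by $2^{O(J)}$. As $S$ consists of integer points, Cramer's rule gives an affine map with the same values on $S$ and coefficients at most $2^{O(J)}$. We round these coefficients too, and guess the result $A$.

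The map $\widehat T=A+v_c+w$ now satisfies
$$|\widehat T-T|\le\tau\text{ on }S,\qquad\lambda\Big(E(c)+\sigma^{-1}\sum|w_y|^2\Big)\le\mathcal C(T)+O(\eta)F.\tag{5}$$
For every choice of $c$ and $w$, the left side of the second inequality bounds $\mathcal C(\widehat T)$ from above, by (1).

## B A Random Decomposition

We split a root box, which contains every $Q^+$ in its interior, by a binary tree of axis-parallel cuts. Write $s(P)$ for the longest side of a box $P$.

A cube $Q$ is *introduced* at the smallest box containing $Q^+$. Given $\mathcal Q'\subseteq\mathcal Q$, the *bag* of $P$ consists of the cubes of $\mathcal Q'$ that are introduced at $P$ or above and have $Q^+\cap P\neq\emptyset$. A point $p$ is *safe* if every $Q\in\mathcal Q$ with $p\in Q^+$ lies in $\mathcal Q'$.

**Lemma 3.** *Let $Y$ have dimension $d\in\{2,3\}$. In time $2^{O(J)}$ one can sample a tree of depth $O(J)$, with leaves of side less than $\ell_J$, and a family $\mathcal Q'$ closed under taking parents, such that:*

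1. *Every bag has $O(R^{O(1)}J^{d-1})$ cubes.*
2. *Each fixed point is safe with probability at least $1-\eta^2$.*
3. *For fixed $p,\delta,W$, the probability that $p$ lies within $\delta$ of the cutting plane of some box $P\ni p$ with $s(P)\ge W$ is at most $O(\delta/W)+\eta^2$.*

*Proof.* Let $K=\lceil CRJ/\eta^2\rceil$. Start from a cube of side $O(R\ell_0)$, and always cut a longest side within its middle third. Aspect ratios stay at most $3$ and volumes shrink by a factor at most $2/3$, so the depth is $O(J)$.

In a box with longest side $s$, consider $K$ equally spaced cuts in the middle third. The *load* of a cut is the number of $Q\in\mathcal Q$ with $s/K\le\ell(Q)\le s$ such that $Q^+$ meets the cutting rectangle.

For each side $\ell$ in this range, $O(R^{O(1)}(s/\ell)^d)$ sets $Q^+$ meet the box. Each meets an $O(R\ell/s)$ fraction of the cuts. Summing over $\ell$, the average load is $O(R^{O(1)}K^{d-1})$.

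Choose the cut uniformly among those whose load is at most twice the average. There are at least $K/2$ of them. Delete every $Q$ with $\ell(Q)<s/K$ such that $Q^+$ meets the chosen rectangle, together with its descendants. The cubes that are never deleted form $\mathcal Q'$.

For 1, a bag has $O(R^3)$ cubes of each side $\ell\ge s(P)$. For any smaller cube in it, $Q^+$ meets the cut of $P$ or one of the six faces of $P$. Such a face lies in the cut of an ancestor. As the cube was not deleted, it is counted in one of seven loads.

For 3, condition on a box $P\ni p$. Its cutting plane passes within $\delta$ of $p$ with probability at most $12\delta/s(P)+2/K$. Sum over the boxes containing $p$, whose sides decrease geometrically.

For 2, use the same estimate with $\delta=2Rs(P)/K$. Except with probability $\eta^2$, the point $p$ is farther than $2Rs(P)/K$ from the cutting plane of every box $P\ni p$. Any other box $P'$ is separated from $p$ by the plane of such a $P$, with $s(P)\ge s(P')$. So $p$ is farther than $2Rs(P')/K$ from the cut of every box $P'$, in the maximum norm. No deleted cube can then have $p\in Q^+$. ∎

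Set the coefficients of deleted cubes to zero. This preserves $\widehat T$ at safe points and does not increase the Gaussian energy. A deleted cube has an unsafe corner, so in the thin-plate case the deleted array has expected squared norm at most $\eta^2\|c\|^2$. By (4) and Markov's inequality, with probability at least $3/4$,
$$\text{(5) still holds, with }S\text{ replaced by a set of at least }(1-O(\eta))m\text{ safe points of }S.\tag{6}$$

Call a cost term or constraint *local at $p$* if the only labels it involves are those of cubes with $p\in Q^+$. These cubes all lie in the bag of the leaf containing $p$. Once the bag of a box is labeled, the terms local at points of its two children share no unknown labels.

The value $v_c(y)$ is local at $y$. The energy is a sum of $2^{O(J)}$ local terms. For the Gaussian kernel these are the $|c_Q|^2$. For the thin-plate kernel they are the integrals of $|D^2v_c|^2$ over the dyadic cubes of side $\ell_J$.

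## C The Algorithms

### C.1 Proof of Theorem 1(a)

Partition space by a grid of *blocks* of side $\lceil R/\eta\rceil\ell$, and discard the source points within $R\ell$ of a block boundary. By averaging, some shift of the grid by a vector in $\ell\mathbb Z^3$ discards only $O(\eta m)$ points of $S$. Guess this shift and the number $m'$ of points of $S$ that remain.

At a remaining point of block $b$, the displacement depends only on the coefficients with $z_Q\in b$. There are $O(J^3)$ of these, so their vector $u$ has $2^{O(J^4)}$ possible values. Define
$$\gamma_u(y,x)=\min_w\big(|A(y)+v_u(y)+w-x|+\lambda|w|^2/\sigma\big).$$
By (5), the competitor's total of $\lambda|u|^2$ over blocks and $\gamma_u$ over remaining pairs is at most $F'=(1+O(\eta))F$.

Call a block *heavy* if it accounts for more than $\eta^3m$ of these pairs or more than $\eta^3F'$ of this total. There are at most $2\eta^{-3}$ heavy blocks. Guess them and their vectors $u$. If $m<\eta^{-3}$, every block with a matched point is heavy. In that case we set the other coefficients to zero and finish with a minimum-cost matching. So assume $m\ge\eta^{-3}$.

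We solve a linear program over the blocks that contain source points. For each block $b$ it has a probability vector $(\xi_{b,u})_u$ and nonnegative matrices $p_{b,u}(y,x)$. The row and column sums of $p_{b,u}$ are at most $\xi_{b,u}$. Put
$$m_{b,u}=\sum_{y,x}p_{b,u}(y,x),\qquad f_{b,u}=\lambda|u|^2\xi_{b,u}+\sum_{y,x}\gamma_u(y,x)\,p_{b,u}(y,x).$$
The global constraints are
$$\sum_{b,u}m_{b,u}=m',\qquad\sum_{b,u}f_{b,u}\le F',\qquad p_x:=\sum_{b,u,y}p_{b,u}(y,x)\le1\quad(x\in X).$$
A heavy block has $\xi_{b,u}=1$ at its guessed vector. Every other block satisfies $m_{b,u}\le\eta^3m\,\xi_{b,u}$ and $f_{b,u}\le\eta^3F'\xi_{b,u}$. The program has quasi-polynomial size, and the competitor shows that it is feasible.

Independently in each block, draw $u$ from $\xi_b$ and use the plan $p_{b,u}/\xi_{b,u}$. Let $t_{b,x}\in[0,1]$ be the mass that this plan sends to $x$. Scale down the mass arriving at each overloaded $x$. The resulting fractional matching has mass $\mu=\sum_x\min(1,\sum_bt_{b,x})$, and
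$$\mathbb E\mu\ge\sum_x\Big(1-\prod_b(1-\mathbb Et_{b,x})\Big)\ge\sum_x(1-e^{-p_x})\ge(1-1/e)\,m'.$$

Heavy blocks are deterministic. Removing any other block changes $\mu$ by at most its mass, which is at most $\eta^3m$. The Efron–Stein inequality gives $\operatorname{Var}\mu\le\eta^3m^2$. Likewise, the total cost before scaling has mean at most $F'$ and variance at most $\eta^3F'^2$.

By Chebyshev's inequality, with probability at least $1-2\eta$ the mass is at least $(1-1/e-O(\eta))m$ and the cost is at most $(1+\eta)F'$. Keep the drawn coefficients. By integrality, a minimum-cost matching of size $\lfloor\mu\rfloor$ for the costs $\gamma_u$ is no more expensive. Choosing the minimizing $w_y$ for each pair gives the solution. ∎

**Remark.** The program and its rounding follow Fleischer et al. (2006). Guessing the heavy items to obtain concentration follows Kulik et al. (2009).

### C.2 Proof of Theorem 2(a)

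Apply Lemma 3 with $d=3$. Fix a box $P$ and the labels introduced above it. A *configuration* in $P$ labels the cubes introduced at $P$ or below. It also gives each $y\in Y\cap P$ either nothing, or a vector $w_y$ and a partner $x\in X$. Partners need not be distinct, and the configuration *covers* the set of its partners.

Its *price* is the sum of the energy terms local in $P$, weighted by $\lambda$, and of $|\widehat T(y)-x|+\lambda|w_y|^2/\sigma$ over its pairs. We round the contribution of each leaf up to a multiple of $\eta F$ divided by the number of leaves. On the event (6), some configuration in the root has price at most $(1+O(\eta))F$ and covers at least $m/2$ points.

The recursive procedure receives a box, the labels above it, a budget and a set $Z$ of points already covered. At a leaf, which contains at most one source point, it searches exhaustively. At any other box, it tries every labeling of the cubes introduced there and every division of the budget. For each choice it calls itself on the first child, adds the newly covered points to $Z$, and calls itself on the second child. It returns the result that covers the most points outside $Z$.

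We claim that at height $k$ it covers at least $1/(k+1)$ times as many new points as any configuration within the budget. This is clear for $k=0$. Otherwise, let $O_1,O_2$ be the new points covered by such a configuration in the two children. Consider the trial that uses its labels and its division of the budget, and let $g_1,g_2$ be the gains of the two calls. By induction,
$$kg_1\ge|O_1|,\qquad kg_2\ge|O_2|-g_1.$$
Hence $(k+1)(g_1+g_2)\ge|O_1\cup O_2|$, as claimed. This is the argument of Chekuri & Pál (2005).

At the root we cover $\Omega(m/J)$ points. Keeping one source point for each gives a solution whose cost is at most the price. Each call makes $2^{O(J^2)}$ further calls and the depth is $O(J)$, so the time is $2^{O(J^3)}$. ∎

### C.3 Proof of Theorem 3

Take $R\ge CL^2/\eta$ and apply Lemma 3. The algorithm chooses labels, a set of at most $m$ *selected* source points, and their vectors $w_y$.

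*Certifying the distortion.* Add to each label a bit, which says whether the cube is *marked*, and a vector $j_Q\in\mathbb Z^3$ with $|j_Q|\le9L$. Define anchors by $\zeta_Q=0$ at roots and $\zeta_Q=\zeta_{\mathrm{parent}(Q)}+\ell(Q)j_Q$ elsewhere. Impose two kinds of constraints.

- (i) If $y$ is selected, every $Q\in\mathcal Q$ containing it is a marked cube of $\mathcal Q'$, and $|\widehat T(y)-\zeta_Q|\le3L\ell(Q)+\tau$.
- (ii) If $Q,Q'$ are marked cubes of side $\ell$ with $R\ell/4\le|z_Q-z_{Q'}|\le R\ell$, then $|\zeta_Q-\zeta_{Q'}|/|z_Q-z_{Q'}|$ lies in $[1/L',L']$, where $L'=(1+\eta)L$.

These are local at $y$ and at $z_Q$, respectively. The pairs in (ii) are well separated in the sense of Callahan & Kosaraju (1995).

For distinct selected points $y,y'$, choose the level with $R\ell/3\le|y-y'|<2R\ell/3$. The distance between the corners of their cubes is within $\sqrt3\,\ell$ of $|y-y'|$, so (ii) applies. By (i), the ratio $|\widehat T(y)-\widehat T(y')|/|y-y'|$ is within $O(L/R)+2\tau$ of $[1/L',L']$. The distortion is therefore at most $(1+O(\eta))L\le2L$.

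Conversely, the competitor satisfies the constraints on any set of safe points of $S$. Mark the cubes that meet this set. In each marked cube choose one of its points $y_Q$, and let $\zeta_Q$ be the point of $\ell(Q)\mathbb Z^3$ nearest to $T(y_Q)$. At the root this is $0$, since $\ell_0$ is large. The Lipschitz bound gives $|T(y)-\zeta_Q|\le3L\ell(Q)$ for every selected $y\in Q$. This implies (i) and $|j_Q|\le9L$. The two-sided bound on $T$ and the choice of $R$ give (ii).

*Localizing the matching.* Put
$$r=F/(\eta m),\qquad W=Lr/\eta,\qquad\omega=\eta^2r\ge\tau.$$
Call the maximal boxes with $s(P)\le W$ *cells*. Forbid the selection of points within $6Lr$ of the boundary of their cell.

The *histogram* of a cell is the multiset of images of its selected points, rounded to $\omega\mathbb Z^3$. Charge it the least cost of an injective assignment to $X$ using distances at most $2r$, or $+\infty$ if there is none.

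Selected points in different cells are at least $12Lr$ apart, so their images are at least $6r$ apart. Each image is within $2r+\omega<3r$ of its partner. The assignments of different cells therefore combine into one injection. Its transport cost exceeds the total charge by at most $m\omega=\eta F$.

At most $\eta m$ pairs of the competitor have distance above $r$. By part 3 of Lemma 3 and Markov's inequality, with probability at least $3/4$ only $O(\eta m)$ of its points are forbidden. Drop both kinds of points. Together with (6), this shows that with probability at least $1/2$ some feasible choice selects $(1-O(\eta))m$ points, with energy plus charges at most $(1+O(\eta))F$.

*Dynamic programming.* A feasible histogram has diameter $O(LW)$ and lies within $2r$ of $X$. Since $LW/\omega$ is a constant, there are $N^{O(1)}$ such histograms. The same holds for their sub-multisets.

For a box inside a cell, store the least sum of its local cost terms for every labeling of its bag and every such partial histogram. At a leaf, enumerate the selection bit and $w_y$. At an inner box, combine the entries of its children that agree with its labeling, adding their histograms. At a cell, add the charge and retain only the number of selected points. Above the cells, add these numbers.

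By the independence noted in Sec. B, this finds the cheapest feasible choice of every size. For the Gaussian kernel, a bag has $\exp(J^{O(1)})$ labelings. For the thin-plate kernel, $R$ and the number of labels are constants, so a bag has $2^{O(J^{d-1})}$ labelings. This is polynomial in $N$ when $d=2$. ∎

## D The Lower Bounds

Notation in this section is independent of Secs. A–C. We construct instances in a plane with coordinates $(x,h)$. A final translation into $\{1,\dots,N\}^3$ does not change the optimal costs.

Each construction has a number $\theta\ge1/N$. In the positive case, $\mathrm{OPT}\le\theta$. In the negative case, every solution of cost at most $\Gamma\theta$ is small. Since $\Gamma$ is arbitrary, this covers the additive term $1/N$ as well.

### D.1 Encoding a Set System by Rows

Suppose we are given subsets $U_{i,a}$ of a universe $U$, indexed by *rows* $i$ and *labels* $a$, and a number $\gamma>0$. Replace each element by equally many copies, so that $m=|U|$ is at least $2/\gamma$ times the number of pairs $(i,a)$.

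We identify $U$ with a set of integers in $[1,D]$, where $D=4m^6$, with the following property. For any two ordered triples, each consisting of distinct elements of $U$,
$$(x_1-x_2)(x_1'-x_3')=(x_1-x_3)(x_1'-x_2')\quad\Longrightarrow\quad x_j'=x_j\text{ for all }j.\tag{7}$$

To find such a set, first regard the elements as indeterminates. If the equation is a polynomial identity, unique factorization gives $x_1'-x_j'=\pm(x_1-x_j)$ for $j=2,3$, with a common sign. The plus sign makes the triples equal. The minus sign forces $x_2=x_1'=x_3$, which is impossible. So we must keep at most $m^6$ nonzero quadratics, and the pairwise differences, from vanishing. Assign values one at a time. At each step, each polynomial becomes identically zero for at most two values, so a valid value in $[1,D]$ exists.

Given distinct integer heights $h_i$ and distinct nonnegative multiples $t_a$ of $2D$, set
$$X=U\times\{0\},\qquad Y=\{(x+t_a,h_i):\ x\in U_{i,a}\}.$$
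If the sets $U_{i,a_i}$ cover $U$, then translating row $i$ by $(-t_{a_i},-h_i)$ matches all of $X$ exactly.

Put $\Delta=D+\max_at_a$ and $\tau=1/(100\Delta)$. In a solution, call $a$ *active* for row $i$ if at least three points of the copy of $U_{i,a}$ are matched.

**Lemma 4.** *Suppose that all matched distances are at most $\tau$. Suppose also that, on each row $i$, the first coordinate of $T$ is within $\tau$ of an affine function $x\mapsto s_ix+f_i$. Then an active label satisfies $|f_i+t_a|\le1/2$, so each row has at most one. The size of the solution is at most $\gamma m$ plus the size of the union of the active sets.*

*Proof.* Take three matched points $(x_j+t_a,h_i)$, with partners $(x_j',0)$. Then $x_j'=s_i(x_j+t_a)+f_i+e_j$, where $|e_j|\le2\tau$. The two sides of the equation in (7) are integers that differ by at most $8\tau\Delta<1$. Hence $x_j'=x_j$.

It follows that $|s_i-1|\le4\tau$ and $|f_i+t_a|\le4\tau\Delta+2\tau\le1/2$. Every matched point of an active copy is matched to its own element. Each other copy has at most two matched points, and these total at most $\gamma m$. ∎

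### D.2 Proof of Theorem 1(b)

Feige (1998) proved that, for every $\gamma>0$, it is NP-hard to distinguish two cases for a set system and an integer $k$. In the first, some $k$ sets cover the universe. In the second, any $k$ sets cover at most a fraction $1-1/e+\gamma$ of it.

Take $\gamma=\varepsilon/3$. Use $k$ rows, each containing all the sets, and let $t_a=2Da$. With $M=(\lceil\Gamma\rceil k\Delta)^{10}$, set
$$h_i=iM^2,\quad\rho=M^2,\quad\sigma=M^{-2},\quad\lambda=M^{-1},\quad\theta=3k\Delta^2/M,\quad N=2kM^2.$$

Suppose the labels $a_i$ give a cover. Let $A$ be the projection onto the first axis, and take
$$v=-\sum_it_{a_i}\,G(\,\cdot\,,(0,h_i))\,e_1.$$
Then $E(v)\le2k\Delta^2$. On row $i$, the displacement is within $2\Delta^3/M^2$ of $-t_{a_i}e_1$. Since $m\le\Delta$, the cost is at most $\theta$.

Conversely, suppose a solution costs at most $\Gamma\theta$. Its decomposition (1) satisfies $E(v)+M^2\sum|w_y|^2\le3\Gamma k\Delta^2$. By (2), $v$ varies by at most $\tau/2$ on each row. Also $|w_y|\le\tau/2$, and every matched distance is at most $\Gamma\theta\le\tau$. In the second case, Lemma 4 bounds the size by $(1-1/e+2\gamma)m<(1-1/e+\varepsilon)m$. ∎

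### D.3 A Hierarchical Covering Problem

We use the PCP theorem and parallel repetition (Raz, 1998), starting from the regular formulas of Feige (1998). Given a 3-CNF formula of size $n$ and $\delta\in(0,1/2]$, one can construct in time $n^{O(\log(1/\delta))}$ a biregular bipartite graph $(I,V)$ with a map $\phi_{ip}:\{0,\dots,q-1\}\to\Sigma$ on each edge. Here $q,|\Sigma|\le\delta^{-O(1)}$.

Labels $a_i$ and $b_p$ satisfy an edge if $\phi_{ip}(a_i)=b_p$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $\delta$ of them.

Fix $H\ge2$ and take $\delta=1/(2H)$. By taking disjoint copies, assume $k=|I|\ge H$. Identify $I$ with $\{0,\dots,k-1\}$. Embed $\Sigma$ in a binary vector space of size at most $2|\Sigma|$, and let $\Psi$ be the set of affine functions from this space to $\mathbb F_2$. The values of a uniform $\psi\in\Psi$ are pairwise independent fair bits.

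Let $U^0$ consist of the tuples $(p,i,i',\psi)$, where $i,i'$ are neighbors of $p\in V$. Such a tuple belongs to $U^0_{i,a}$ if $\psi(\phi_{ip}(a))=0$, and to $U^0_{i',a}$ if $\psi(\phi_{i'p}(a))=1$. It belongs to no other sets. Each set has density $1/k$, and the sets of a satisfying labeling cover $U^0$.

Now take $U=(U^0)^H$. The rows are the sequences $\mathbf i\in I^H$, the labels are the sequences $\mathbf a\in\{0,\dots,q-1\}^H$, and
$$U_{\mathbf i,\mathbf a}=\prod_{j=1}^HU^0_{i_j,a_j}.$$
Each of these sets has density $k^{-H}$.

A *node of level $j$* is a prefix $(i_1,\dots,i_j)$. A choice of one label per row is *consistent* if its $j$-th entry depends only on the node of level $j$. In the satisfiable case, a consistent choice covers $U$.

**Lemma 5.** *In the unsatisfiable case, every consistent choice covers at most a fraction $(16\ln(2H)+1)/H$ of $U$.*

*Proof.* Write $a(\nu)$ for the entry assigned to a node $\nu$, and draw $(u_1,\dots,u_H)\in U$ uniformly. Call $(i_1,\dots,i_j)$ *alive* if $u_l\in U^0_{i_l,a(i_1,\dots,i_l)}$ for all $l\le j$. Let $Z_j$ count the alive nodes of level $j$, with $Z_0=1$. We must bound $\Pr(Z_H>0)$.

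Condition on $u_1,\dots,u_j$. Write $z=Z_j$ and $u_{j+1}=(p,i,i',\psi)$. Let $n_b$ count the alive nodes $\nu$ of level $j$ with $\phi_{ip}(a(\nu,i))=b$, and define $n_b'$ in the same way from $i'$. Then
$$Z_{j+1}=z+\tfrac12\sum_b(n_b-n_b')(-1)^{\psi(b)}\in[0,2z].$$
Thus $Z$ is a martingale.

For fixed $\nu$ and $\nu'$, the values $a(\nu,i)$ label $I$. The values $\phi_{i'p}(a(\nu',i'))$, with $i'$ random, form a randomized labeling of $V$. Soundness therefore gives $\mathbb E\sum_bn_bn_b'\le\delta z^2$. Since $\sum n_b^2$ and $\sum n_b'^2$ are both at least $z$, the conditional variance satisfies
$$\operatorname{Var}Z_{j+1}=\tfrac14\,\mathbb E\sum_b(n_b-n_b')^2\ge\frac{z-\delta z^2}2\ge\frac z4\qquad(1\le z\le H).$$

The function $x\ln x$ has second derivative at least $1/(2z)$ on $(0,2z]$. So $Z\ln Z$ increases in expectation by at least $1/16$ at each step that starts in $[1,H]$.

Stop when $Z$ leaves $[1,H]$ or the level reaches $H$. The stopped value has mean $1$ and is at most $2H$, so its expected $Z\ln Z$ is at most $\ln(2H)$. The expected stopping time is therefore at most $16\ln(2H)$. Hence the stopping time equals $H$ with probability at most $16\ln(2H)/H$. The stopped value exceeds $H$ with probability at most $1/H$. In every other case the process has died. ∎

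**Remark.** Composing a covering problem along a tree is the idea behind the group Steiner lower bound of Halperin & Krauthgamer (2003). Lemma 5 is a direct version suited to the embedding below.

### D.4 Proof of Theorem 2(b)

Apply Sec. D.1 to this set system, with $\gamma=1/H$. We choose the geometry so that low bending energy forces consistency. Let $B=\lceil C\Gamma k^2H^2q\rceil$ for a large absolute constant $C$, and define in turn
$$r_j=2DB^{H-j},\qquad t_{\mathbf a}=\sum_ja_jr_j,\qquad M=(\lceil\Gamma\rceil Hq\Delta)^{10},$$
$$g_j=Mk^jr_j^2,\qquad h_{\mathbf i}=\sum_ji_jg_j.$$
Take $\lambda=\sigma=1$, $N=2kg_1$ and $\theta=C_1H^2q^2/M$, where $C_1$ is a large absolute constant.

For a node $\nu$ of level $j$, put $h_\nu=\sum_{l\le j}i_lg_l$. Since $g_{j+1}/g_j=k/B^2$, the rows below $\nu$ have heights in
$$\big[\,h_\nu,\ h_\nu+2k^2B^{-2}g_j\,\big].\tag{8}$$
Distinct nodes of level $j$ have heights at least $g_j$ apart. The rows below $\nu$ lie within $g_j/4$ of $(0,h_\nu)$.

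*The satisfiable case.* Take a consistent cover. Let $\varphi$ be a smooth function on $\mathbb R^3$ that equals $1$ on the ball of radius $1/4$ and vanishes outside the ball of radius $1/2$. Let $A$ be the projection onto the first axis, and set
$$v(y)=-\sum_{j=1}^H\ \sum_{\nu\text{ of level }j}a(\nu)\,r_j\,\varphi\Big(\frac{y-(0,h_\nu)}{g_j}\Big)e_1.$$
Then $A+v$ translates every row as required, so all of $X$ is matched exactly. The bumps of level $j$ have disjoint interiors and total energy $O(k^jq^2r_j^2/g_j)=O(q^2/M)$. The triangle inequality gives $E(v)\le\theta$.

*The unsatisfiable case.* Consider a solution of cost at most $\Gamma\theta$, with decomposition (1). By (3) and the choice of $M$, the function $v$ stays within $\tau/2$ of $v(0,h_{\mathbf i})$ on row $\mathbf i$. Also $|w_y|\le\tau/2$, and matched distances are at most $\tau$. So Lemma 4 applies with $f_{\mathbf i}=f(h_{\mathbf i})$, where $f(h)$ is the first coordinate of $(A+v)(0,h)$.

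Call a row active if it has an active label. If all active rows lie below one node of level $1$, they cover at most $m/k\le m/H$ elements, and the size is at most $2m/H$.

Otherwise, two active rows are at least $g_1/2$ apart, and $f$ differs between them by at most $\Delta\le2qr_1$. Let $\mu$ be the slope of the part of $f$ that comes from $A$. By (3),
$$\mu^2\le8\Delta^2/g_1^2+4\Gamma\theta/g_1=O(\Gamma\theta/g_1).$$
All heights lie in $[0,kg_1]$. For any disjoint intervals $[h,h']$ in this range, (3) now gives
$$\sum\frac{|f(h')-f(h)|^2}{h'-h}\le2\mu^2kg_1+2\Gamma\theta=O(\Gamma k\theta).\tag{9}$$

Call a node of level $j$ *bad* if two active rows below it have labels that differ in the $j$-th entry. Since $B\ge4q$, their translations differ by at least $r_j/2$. By Lemma 4, their values of $f$ differ by at least $r_j/4$. By (8), this pair of rows contributes at least
$$\frac{r_j^2B^2}{32k^2g_j}=\frac{B^2}{32k^2Mk^j}$$
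to (9). The intervals (8) of one level are disjoint. The fraction of bad nodes at each level is therefore $O(\Gamma k^3H^2q^2/B^2)$, which is at most $H^{-2}$.

Thus at most a fraction $1/H$ of the rows lie below a bad node, and their active sets cover at most $m/H$ elements. The labels of the other active rows extend to a consistent choice. Lemmas 4 and 5 bound the size of the solution by
$$O\Big(\frac{\log H}{H}\Big)\,m.\tag{10}$$

*Choice of $H$.* The construction takes time polynomial in $N$, and $H\le\log_2N=O(H\log H\log n)$. For constant $H$, it is a polynomial reduction. Since $H$ can be any constant, (10) shows that keeping any positive constant fraction is NP-hard.

Finally, suppose that an algorithm with running time $\exp((\log N)^c)$, where $c\ge1$, keeps a fraction $(\log\log N)^4/\log N$. Take $H=\lceil n^{1/(2c)}\rceil$. Then $\log N=O(H\log^2H)$, so the fraction in (10) is $O((\log\log N)^3/\log N)$. For large $n$, the size and cost of the algorithm's output distinguish the two cases. The total time is $2^{o(n)}$, which contradicts ETH. ∎
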